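\documentclass[twoside]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ci{\perp\!\!\!\perp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Pa}{Pa}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GX}{\mathcal{G}_{\overline{X}}}
\newcommand{\Sig}{\bm{\Sigma}}

\title{An Elementary Proof that Algebraic and Graphical\\
Instrumental Sets Coincide in Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variables make it possible to estimate one equation of a
structural equation model (SEM) without fitting the others. They can be
specified algebraically, by conditions on covariances, or graphically, by an
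ordered system of paths. Ankan, Wortel, Bollen and Textor (2023) proved that
the two specifications are equivalent. Their proof rests on the trek separation
theorem, and through it on the Cauchy--Binet formula, the
Lindstr\"om--Gessel--Viennot lemma, Menger's theorem, and a reduction to
uncorrelated errors. Here, we give a short proof that needs none of these.
Expanding one row of a nonzero determinant at a time produces the paths, an
exchange rule puts them in order, and a single substitution gives the converse.
The only tools are the definition and multilinearity of the determinant, and
the fact that a product of nonzero polynomials is nonzero.
\end{abstract}

\section{INTRODUCTION}

The explanatory variables in a structural equation are often correlated with
its error term, because of confounding or because they are noisy measurements
of latent variables. Instrumental variables are the standard remedy, and two
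traditions describe when a set of instruments is valid. The model-implied
instrumental variable (MIIV) approach \citep{bollen1996} asks that the
instruments be unrelated to the error term and that their covariance matrix
with the explanatory variables have full rank. The instrumental set criterion
\citep{brito2002} asks for paths from the instruments to the explanatory
variables that may cross only in a prescribed order. The main result of
\citet[Theorem~3]{ankan2023} is that these requirements are equivalent. It is
the basis of their graphical treatment of latent variable models.

Their proof passes through a third condition, $t$-separation. Adapting work of
\citet{zander2016}, they relate ordered paths to $t$-separators, and they then
cite the trek separation theorem \citep{sullivant2010} to relate $t$-separators
to ranks. Much of the work lies in that theorem. Its proof writes total effects
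as sums over paths, expands a covariance determinant by the Cauchy--Binet
formula, evaluates the terms by the Lindstr\"om--Gessel--Viennot (LGV) lemma,
and applies Menger's theorem. Correlated errors require a further reduction to
a subdivided graph. Menger's theorem can be bypassed by starting from
Proposition~3.4 of \citet{sullivant2010}, but the other steps remain.

Parts of this chain have other proofs. \citet{brito2002} showed that their
criterion is sufficient by following one monomial through the expansion of a
determinant, and \citet{chen2017} gave a formulation of the criterion without
an order. \citet{draisma2013} obtained cancellation-free expansions of
covariance determinants from a generalized LGV lemma. More recently,
\citet{dadgostari2026} rederived the determinant criterion for independent
errors, using Jacobi's identity and an all-minors expansion in place of the LGV
lemma while keeping the Cauchy--Binet formula. The last two papers also allow
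directed cycles.

The equivalence, however, depends only on whether a determinant vanishes, and
we can decide this without a formula for its value. Our contributions are as
follows:
\begin{itemize}
\item We obtain paths from a nonzero covariance determinant by one induction,
  and prove the converse by one substitution. Both arguments handle correlated
  errors directly (Section~\ref{sec:det}).
\item We construct the order required by \citet{brito2002} with an explicit
  exchange rule (Section~\ref{sec:order}).
\item We deduce the theorem of \citet{ankan2023} for all recursive SEMs without
  using separators (Section~\ref{sec:equiv}), and illustrate the construction
  and the hypotheses (Section~\ref{sec:examples}).
\end{itemize}
The statements are known, so what we offer is the proof. It is given in full in
Appendices~\ref{app:one}--\ref{app:thm}.

\section{BACKGROUND}

This section fixes our notation for graphs and models.

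\subsection{Basic Terminology}

Our graphs have directed ($\to$) and bi-directed ($\leftrightarrow$) arrows and
no directed cycles. We write $\Pa(v)$ for the set of nodes $p$ with $p\to v$.

\textbf{Paths:} A \emph{directed path} $v_0\to\dots\to v_m$ may consist of a
single node. We call $v_0$ an \emph{ancestor} of $v_m$, and $v_m$ a
\emph{descendant} of $v_0$. Paths are \emph{disjoint} if they share no node.

\textbf{Treks:} A \emph{trek} from $a$ to $b$ is a pair $\pi=(L,R)$ of directed
paths, the \emph{left side} $L$ ending in $a$ and the \emph{right side} $R$
ending in $b$, whose first nodes are equal or joined by a bi-directed arrow. A
common first node is called the \emph{top} and belongs to both sides. The trek
is \emph{simple} if its sides share no node other than a top.

\textbf{Linkages:} Let $A$ and $B$ be sets of $k$ nodes, possibly overlapping.
A \emph{linkage} from $A$ to $B$ consists of $k$ treks from nodes of $A$ to
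nodes of $B$ whose left sides are pairwise disjoint and whose right sides are
pairwise disjoint. \citet{sullivant2010} call this a trek system without sided
intersection.

\subsection{Structural Equation Models}

A recursive SEM has a set $W$ of \emph{variables}, latent or observed, and a
set $E=\{\epsilon_v : v\in W\}$ of \emph{errors} with positive definite
covariance matrix $\bm{\Phi}$. Its \emph{path diagram} $\G$ has node set
$V=W\cup E$. The error $\epsilon_v$ has no parents and has the single child
$v$. Bi-directed arrows join errors only, and $\bm{\Phi}[s,t]=0$ unless $s=t$
or $s\leftrightarrow t$. Every variable $v$ satisfies
\begin{equation}\label{eq:sem}
  v=\sum_{p\in\Pa(v)}\beta_{p\to v}\,p,
  \qquad\text{where }\beta_{\epsilon_v\to v}=1 .
\end{equation}
The \emph{parameters} are the coefficients $\beta$ of the arrows between
variables and the entries of the symmetric matrix $\bm{\Phi}$ that are not
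forced to be zero.

Solving \eqref{eq:sem} recursively expresses each node as a linear combination
of the errors among its ancestors. Thus $V=\bm{M}E$ for a matrix $\bm{M}$ of
polynomials in the $\beta$'s, and the covariance matrix of the nodes is
\begin{equation}\label{eq:cov}
  \Sig=\bm{M}\bm{\Phi}\bm{M}^{T}.
\end{equation}
Its entries are polynomials in the parameters. A statement holds for
\emph{generic} parameters if it holds outside the zero set of some nonzero
polynomial. The admissible parameters form a nonempty open set, so such a
statement holds for almost all of them.

\section{COVARIANCE DETERMINANTS AND LINKAGES}
\label{sec:det}

In this section, we connect the rank of a covariance matrix to the graph.
Together, the two lemmas amount to Proposition~3.4 of \citet{sullivant2010} and
its extension to correlated errors.

\subsection{From Determinants to Linkages}

By \eqref{eq:sem}, the row of a variable in $\Sig$ is a combination of the rows
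of its parents. In a nonzero determinant, we can therefore replace a variable
by one of its parents and keep the determinant nonzero. If we always replace
the variable that comes last in a topological order, a node that has been left
is never entered again, so the replacements trace disjoint paths. The device of
moving only the extreme node comes from the pebbling algorithm for disjoint
paths of \citet{fortune1980}.

\begin{lemma}[Row expansion]\label{lem:expand}
Let $A$ and $B$ be sets of $k$ nodes. If $\det\Sig[A,B]\neq0$ for some
parameter values, then there is a linkage from $A$ to $B$.
\end{lemma}

\subsection{From Linkages to Determinants}

For the converse, we keep just one source of noise for each trek. Then
$\Sig[A,B]$ is a product of two square matrices, and each of them can be
examined separately. This in effect isolates one term of the expansion of
\citet{sullivant2010} without deriving the expansion. Switching off the arrows
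outside a path system is a familiar technique \citep[e.g.,][]{foygel2012}.

\begin{lemma}[Factorization]\label{lem:factor}
Let $A$ and $B$ be sets of $k$ variables. If there is a linkage from $A$ to
$B$, then $\det\Sig[A,B]$ is not the zero polynomial.
\end{lemma}

\section{ORDERING A LINKAGE}
\label{sec:order}

A linkage allows any right side to cross any left side, whereas the
instrumental set criterion allows a right side to cross only the left sides of
earlier treks. \citet{ankan2023}, adapting \citet{zander2016}, close this gap
by taking a shortest linkage, defining a crossing relation, excluding its
cycles by an exchange of path segments, and extending it to a linear order.

We also exchange segments along a cycle, but we choose the cycle so that the
exchange itself produces the order. Each right side, read backwards, points to
the first left side it meets. The right sides on a cycle of these pointers take
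the left sides they point to. They then cross no other trek and can be listed
first. This is Gale's top trading cycle rule \citep{shapley1974}, with right
sides as traders and left sides as goods.

\begin{lemma}[Ordering]\label{lem:order}
If there is a linkage from $A$ to $B$, then there is one consisting of simple
treks $(L_1,R_1),\dots,(L_k,R_k)$ such that $R_i$ and $L_j$ are disjoint
whenever $i<j$.
\end{lemma}

\section{ALGEBRAIC AND GRAPHICAL INSTRUMENTAL SETS COINCIDE}
\label{sec:equiv}

We can now state the two conditions and their equivalence. Let $y$ be a
variable, and let $X\subseteq\Pa(y)$ and $I$ be sets of $k$ variables, which
may overlap. Collecting the other parents of $y$, including $\epsilon_y$, in a
composite error gives
\begin{equation}\label{eq:reg}
  y=\sum_{x\in X}\beta_{x\to y}\,x+\epsilon,
  \qquad
  \epsilon=\sum_{p\in\Pa(y)\setminus X}\beta_{p\to y}\,p .
\end{equation}
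Let $\GX$ be $\G$ with the arrows from $X$ to $y$ deleted.

\begin{definition}[Instrumental Sets; \citealp{brito2002}]\label{def:graph}
The set $I$ satisfies the \emph{instrumental set condition} for $X$ and $y$ if:
\begin{enumerate}
\item[(G1)] $\GX$ contains no trek from a member of $I$ to $y$.
\item[(G2)] There are enumerations $z_1,\dots,z_k$ of $I$ and $x_1,\dots,x_k$
  of $X$, and treks $\pi_j$ from $z_j$ to $x_j$, such that for all $i<j$:
  (a) $z_j$ is not on $\pi_i$, and (b) every common node of $\pi_i$ and $\pi_j$
  lies only on the left side of $\pi_i$ and only on the right side of $\pi_j$.
\end{enumerate}
\end{definition}

Clause (a) is stated as in \citet{brito2002} and as used in the proofs of
\citet{ankan2023}. The definition printed in the latter paper interchanges its
two indices, which is a misprint (Section~\ref{sec:indices}). By
Lemma~\ref{lem:order}, it makes no difference whether the treks are required to
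be simple.

\begin{definition}[Algebraic Instrumental Sets; \citealp{bollen1996}]
The set $I$ satisfies the \emph{algebraic instrumental set condition} for
Equation~\eqref{eq:reg} if (A1) $I\ci\epsilon$, (A2) $\rk\Sig[I,X]=|X|$, and
(A3) $\rk\Sig[I,I]=|I|$.
\end{definition}

An SEM specifies only covariances, so we read (A1) as $\Cov(z,\epsilon)=0$ for
all $z\in I$. The proof also covers full independence, provided that disjoint
sets of errors with no bi-directed arrow between them are independent, as
Gaussian errors are.

\begin{theorem}[{\citealp[Theorem~3]{ankan2023}}]\label{thm:main}
Let $\G$ be the path diagram of a recursive SEM, with $y$, $X$ and $I$ as
above. For generic parameters, $I$ satisfies the algebraic instrumental set
condition for Equation~\eqref{eq:reg} if and only if it satisfies the
instrumental set condition for $X$ and $y$.
\end{theorem}

Genericity is implicit in the original statement, where it enters through trek
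separation, and it cannot be dropped (Section~\ref{sec:generic}). The equality
$|I|=|X|$ is part of Definition~\ref{def:graph}. For larger $I$, the same proof
shows that the algebraic condition holds generically exactly when $I$ satisfies
(G1) and some $k$ of its members satisfy (G2), since (A2) asks for a nonzero
$k\times k$ minor.

Although we do not need separators, the two results about them on which the
original proof relies follow from our lemmas and Menger's theorem. A pair
$(C,D)$ of node sets is a \emph{$t$-separator} of $A$ and $B$, of size
$|C|+|D|$, if every trek from $A$ to $B$ meets $C$ on its left side or $D$ on
its right side.

\begin{corollary}[{\citealp{sullivant2010}; \citealp[Theorem~2]{ankan2023}}]
\label{cor:sep}
For sets of variables $A$ and $B$, the generic rank of $\Sig[A,B]$ is the least
size of a $t$-separator of $A$ and $B$. Moreover, (G2) holds if and only if
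every $t$-separator of $I$ and $X$ has size at least $k$.
\end{corollary}

\section{EXAMPLES}
\label{sec:examples}

We first illustrate the exchange rule and then explain two details in the
statement of Theorem~\ref{thm:main}. All errors in these examples are
uncorrelated.

\subsection{Exchanging Sides}

The treks $z_1\gets v\gets u_1\to w\to x_1$ and
$z_2\gets w\gets u_2\to v\to x_2$ form a linkage. Each right side crosses the
other left side, so neither order satisfies (G2). Going back from $x_1$, we
first meet a left side at $w$. Going back from $x_2$, we first meet one at $v$.
The exchange yields the disjoint treks $z_2\gets w\to x_1$ and
$z_1\gets v\to x_2$.

\subsection{An Instrument on a Later Trek}
\label{sec:indices}

Consider the arrows $z_1\gets u\to x_1$, $z_2\to z_1\to x_2$ and
$x_1\to y\gets x_2$, with $I=\{z_1,z_2\}$ and $X=\{x_1,x_2\}$. Since
$\Sig[z_2,x_1]=0$, the matrix $\Sig[I,X]$ is triangular, and the algebraic
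condition holds whenever all coefficients are nonzero. In (G2), $z_2$ must be
paired with $x_2$, and their trek has $z_1$ on its right side. By (b), the trek
from $z_1$ must come first. Hence (a) has to allow an earlier instrument to lie
on a later trek.

\subsection{Non-Generic Parameters}
\label{sec:generic}

With the arrows $z\to x\to y$ and $z\to w\to x$, the set $\{z\}$ satisfies the
instrumental set condition for $\{x\}$ and $y$. Yet (A2) fails when
$\beta_{z\to x}=-\beta_{z\to w}\beta_{w\to x}$.

\section{DISCUSSION}

We have derived the equivalence of algebraic and graphical instrumental sets
directly from the structural equations. The argument stays within the path
diagram and never writes a covariance as a sum over paths, so it has no signs
or cancellations to track. It is also constructive. Starting from any parameter
values with $\det\Sig[I,X]\neq0$, the proofs of Lemmas~\ref{lem:expand}
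and~\ref{lem:order} produce the treks, their pairing and their order.

This economy comes from asking only whether a determinant vanishes. Its actual
value is the subject of \citet{draisma2013}. Like the original theorem, our
proof concerns recursive models and unconditional instruments.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:expand}}
\label{app:one}

\begin{proof}
Fix the parameter values. Number the nodes so that errors precede variables and
parents precede children. We use induction on the sum of the numbers in $A$
plus the sum of those in $B$.

If $A$ and $B$ contain only errors, then $\Sig[A,B]=\bm{\Phi}[A,B]$. A nonzero
term of its determinant matches $A$ with $B$ so that matched errors are equal
or joined by a bi-directed arrow. This is a linkage whose sides are single
nodes.

Otherwise, by symmetry, we may assume that $A$ contains a variable. Then the
last node $a$ of $A$ is a variable, and \eqref{eq:sem} gives
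$\Sig[a,B]=\sum_{p\in\Pa(a)}\beta_{p\to a}\Sig[p,B]$. The determinant is linear
in this row, so it remains nonzero when $a$ is replaced by a suitable parent
$p$. Here $p\notin A$, since otherwise two rows would be equal. By induction,
there is a linkage from $(A\setminus\{a\})\cup\{p\}$ to $B$. Its left sides end
in nodes that precede $a$, so none of them contains $a$. Appending $p\to a$ to
the left side ending in $p$ gives a linkage from $A$ to $B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:factor}}

\begin{proof}
Let the $j$th trek $(L_j,R_j)$ run from $a_j$ to $b_j$. Let $s_j$ be the error
of the first variable on $L_j$, and $t_j$ that of the first variable on $R_j$.
Then $s_j=t_j$ or $s_j\leftrightarrow t_j$. With indeterminates $\lambda,\mu$
and unit vectors $e_s$, let $\bm{U}$ be the $|E|\times k$ matrix whose $j$th
column is $\lambda e_{s_j}+\mu e_{t_j}$. The symmetric matrix $\bm{U}\bm{U}^T$
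has all the zeros prescribed for $\bm{\Phi}$, so we may substitute it for
$\bm{\Phi}$ in the polynomial $\det\Sig[A,B]$. By \eqref{eq:cov}, the result is
\[
  \det\bigl(\bm{M}[A,E]\,\bm{U}\bigr)\cdot\det\bigl(\bm{M}[B,E]\,\bm{U}\bigr).
\]
It suffices to show that neither factor is the zero polynomial.

For the first factor, set $(\lambda,\mu)=(1,0)$, and give an arrow between
variables the coefficient $1$ if it lies on a left side and $0$ otherwise. As
the left sides are disjoint, $a_j$ becomes the sum of the errors of the
variables on $L_j$. This sum contains $s_j$ and no $s_i$ with $i\neq j$, so
$\bm{M}[A,E]\,\bm{U}$ becomes the identity matrix. For the second factor, do
the same with $(\lambda,\mu)=(0,1)$ and the right sides.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:order}}

\begin{proof}
We show by induction on $k$ that the new left and right sides can be chosen as
final segments of the given left and right sides, respectively. The case $k=0$
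is trivial.

Let $\pi_j=(L_j,R_j)$ be the given treks. For each $j$, follow $R_j$ backwards
from its end to the first node $v_j$ that lies on a left side, say on
$L_{f(j)}$. Let $\pi_j'$ consist of the parts of $L_{f(j)}$ and $R_j$ from
$v_j$ onwards. If $R_j$ meets no left side, put $f(j)=j$ and $\pi_j'=\pi_j$. In
both cases $\pi_j'$ is a simple trek, and its right side avoids every $L_i$
with $i\neq f(j)$.

Being a map from a finite set to itself, $f$ has a cycle $J$, possibly a fixed
point. Since $f$ permutes $J$, the treks $\pi_j'$ with $j\in J$ use a final
segment of each $L_j$ and each $R_j$ with $j\in J$ exactly once. List these
treks first, in any order. After them, list the treks obtained by induction
from the $\pi_j$ with $j\notin J$. The result is a linkage from $A$ to $B$. The
right side of a trek in the first group avoids the left sides of all other
treks, and the second group is correctly ordered by induction.
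\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

\begin{proof}
\emph{(A3) always holds.} In a topological order, $\bm{M}[W,E]$ is triangular
with unit diagonal. Hence $\Sig[W,W]$ is positive definite, and so is
$\Sig[I,I]$.

\emph{(A2) is generically equivalent to (G2).} If (A2) holds for some parameter
values, Lemmas~\ref{lem:expand} and~\ref{lem:order} give a linkage
$\pi_j=(L_j,R_j)$ from $I$ to $X$ in which, for $i<j$, the side $R_i$ avoids
both sides of $\pi_j$ and the side $L_j$ avoids both sides of $\pi_i$. This is
(b), and (a) follows because $z_j$ is on $L_j$. Conversely, treks satisfying
(b) form a linkage, so (A2) holds generically by Lemma~\ref{lem:factor}.

\emph{(A1) is generically equivalent to (G1).} Let $\bar v$ be the value that
$v$ takes, for the same errors, when we set $\beta_{x\to y}=0$ for all
$x\in X$. The $\bar v$ form an SEM with path diagram $\GX$. We have $\bar v=v$
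unless $v$ is a descendant of $y$. In particular this holds for the parents of
$y$, so $\bar y=\epsilon$.

Suppose that (G1) holds. No $z\in I$ is a descendant of $y$, because a directed
path from $y$ to $z$ would give a trek in $\GX$. Thus $z=\bar z$ for all
$z\in I$. So $I$ and $\epsilon=\bar y$ are linear functions of the errors that
are ancestors in $\GX$ of $I$ and of $y$, respectively. By (G1), these two sets
of errors are disjoint and have no bi-directed arrow between them. This gives
(A1).

Suppose instead that $\GX$ has a trek from some $z\in I$ to $y$. By
Lemma~\ref{lem:factor} with $k=1$, the polynomial $\Cov(\bar z,\bar y)$ is
nonzero. It arises from $\Cov(z,\epsilon)$ by setting $\beta_{x\to y}=0$ for
all $x\in X$. Hence $\Cov(z,\epsilon)$ is a nonzero polynomial too, and (A1)
fails generically.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sep}}

\begin{proof}
Menger's theorem states that, in a finite directed graph, the largest number of
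disjoint directed paths from one node set to another equals the least size of a
node set meeting all such paths. Take two copies $v',v''$ of every node of
$\G$. Draw $v'\to p'$ and $p''\to v''$ whenever $p\to v$, and draw $s'\to t''$
whenever $s=t$ or $s\leftrightarrow t$. The directed paths from $A'$ to $B''$
are the treks from $A$ to $B$. Disjoint families of them are linkages between
subsets of $A$ and $B$, and the node sets meeting all of them are the
$t$-separators. So the least size of a $t$-separator is the largest size of
such a linkage. By Lemmas~\ref{lem:expand} and~\ref{lem:factor}, this is the
largest order of a minor of $\Sig[A,B]$ that is not the zero polynomial, which
is the generic rank. The second claim follows because (G2) is generically
equivalent to (A2).
\end{proof}

\end{document}
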